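\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\iseg}{i_{\rm seg}}
\newcommand{\imix}{i_{\rm mix}}

\title{Optimal wiring in a Schaffer collateral model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which wiring diagram conveys to CA1 the most information about a pattern that has been stored in CA3 and imperfectly retrieved. The model is a variant of that of Treves. CA3 cells are independent, synaptic weights are Gaussian, convergence tends to infinity, and CA1 cells belong to finitely many types, each with a monotonic response function. Under a condition that excludes first-order transitions, we prove that the optimum over all wiring diagrams is reached asymptotically by segregation into modules, each containing one type of CA1 cell. The condition cannot be dropped. Segregation is also optimal in a limit of sparse binary patterns and few CA1 cells, where it can outperform random wiring by an arbitrarily large factor.
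\end{abstract}

\section{Introduction}

Quantitative models of the hippocampus are meant to help explain why its circuits are built as they are. For the Schaffer collaterals, which carry the output of CA3 to CA1, Treves (1995) proposed a figure of merit: the information that CA1 firing provides about the pattern originally stored in CA3. He calculated it by the replica method, for a projection wired at random.

The real projection is not wired in that way. It is topographically ordered (Ishizuka et al., 1990), and the convergence, or number of CA3 cells that contact a CA1 cell, changes across the subfield (Bernard and Wheal, 1994). Schultz, Panzeri, Rolls and Treves (1998) added unequal convergence to the calculation. They found numerically that it increases the information, and interpreted the increase as a network effect. Their observation raises a larger question. If one departure from uniformity helps, others may help more. What is the best that any wiring diagram can do with the same cells and synapses?

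The rigorous work of which we are aware evaluates prescribed random ensembles. The replica formula for a fully connected random layer was proved by Reeves and Pfister (2019) and Barbier et al.\ (2020) for linear units, and by Barbier et al.\ (2019) for general units. Chen and Xia (2021) extended it to several layers. For linear units, the banded wiring used in spatial coupling leaves the information unchanged (Barbier et al., 2020). On the side of design, Litwin-Kumar et al.\ (2017) optimised the convergence of random wiring for the dimension of the resulting representation. Reeves and Gastpar (2012) showed, for sparse recovery, that spreading measurements unevenly over the inputs convexifies a performance curve. None of these results identifies the most informative of all wiring diagrams.

Here we identify it, in the limit of large convergence, for cells that apply a monotonic function to a noisy sum of their inputs. The main result, Theorem~\ref{th:main}, assumes one further condition, which excludes a first-order transition in the information about the \emph{retrieved} pattern. It states that no wiring does better than one that divides CA3 into a few groups and gives each group its own CA1 cells, all of one type. The best attainable information is therefore a concave envelope of the curves for uniform convergence. Under a budget on cells and synapses, three modules suffice.

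The difficulty comes from retrieval noise. The information about the stored pattern is the information about the retrieved pattern less that about the retrieval errors, and a change of wiring affects both terms. We compare the two by means of an inequality obeyed by every monotonic neuron. The proof also needs a formula for the information under an arbitrary wiring, which is established in Appendix~A.

\section{A model of the Schaffer collaterals with arbitrary wiring}

There are $N$ cells in CA3 and $M$ in CA1.

\begin{itemize}
\item CA3 cell $i$ has a stored rate $\eta_i$, and during retrieval it supplies a signal $x_i\in\mathbb R^d$. The pairs $(\eta_i,x_i)$ are independent copies of a pair $(\eta,x)$. We assume that $x$ is not constant and that $\rho=\E|x|^2<\infty$.

\item Each CA1 cell belongs to one of $K$ types. Type $k$ is specified by a convergence $C_k$, a total synaptic variance $c_k>0$, a noise level $\sigma_k>0$, and a monotonic, non-constant response function $f_k$. If all synapses have the same variance $1/C$, as in Schultz et al.\ (1998), then $c_k=C_k/C$.

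\item A \emph{wiring} $W$ assigns to each CA1 cell $j$ of type $k$ a set $\partial j$ of $C_k$ cells of CA3. There is no other restriction on these sets.

\item The rate of such a cell is
\begin{equation}\label{eq:model}
U_j=f_k(h_j+\sigma_kZ_j),\qquad
h_j=\sqrt{c_k/C_k}\,\sum_{i\in\partial j}G_{ij}\cdot x_i ,
\end{equation}
where the $G_{ij}\in\mathbb R^d$ and $Z_j\in\mathbb R$ are independent standard Gaussians.
\end{itemize}

The weights are quenched, and the quantity to be maximised is
\[
i(W)=\frac1N\,I(\{\eta_i\};\{U_j\}\mid G),
\]
in nats. The \emph{large-network limit} means that $N\to\infty$, $C_k\to\infty$ and $C_k/N\to0$, while the number of cells of type $k$ divided by $N$ tends to $\alpha_k>0$. The quantities $c_k,\sigma_k,f_k$ and the law of $(\eta,x)$ stay fixed. The convergences may grow arbitrarily slowly.

In Treves' model the cells are threshold-linear, $f(y)=[U_0+y]^+$, and the retrieved CA3 rate is $V=[\eta+\delta]^+$ with $\delta$ Gaussian. Its storage phase has the form (\ref{eq:model}) with $x=\eta$. Its retrieval phase without the Hebbian trace has that form with $x=V$.

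With the trace, the retrieval weights $\cos\theta\,J^S+\sin\theta\,J^N$ are supplemented by a term whose mean contribution to the field is $g$ times a postsynaptic factor fixed during storage. Take this factor to be the storage potential $\sum_iJ^S_{ij}\eta_i+\epsilon_j^S$, and take $g$ to be common to all cells. Then (\ref{eq:model}) holds with
\[
x=(V\cos\theta+g\eta,\ V\sin\theta),\qquad
\sigma^2=\sigma_{\epsilon^R}^2+g^2\sigma_{\epsilon^S}^2 .
\]
This is a variant of the original rule, in which the postsynaptic factor is rectified and $g$ grows with the convergence. Our results do not cover the original rule.

\section{Technical comments}

\subsection*{Single cells}

The CA3 cells enter through the channel $Y=\sqrt s\,x+Z$, where $Z$ is standard Gaussian in $\mathbb R^d$. Put
\[
\iota_A(s)=I(x;Y),\qquad \iota_B(s)=I(x;Y\mid\eta).
\]
Throughout, $A$ refers to information about the retrieved signal, and $B$ to information about the retrieval errors. Both functions are concave, with derivative $m(s)/2$, where $m_A$ and $m_B$ are the corresponding minimum mean square errors (Guo et al., 2005). Each $m$ decreases continuously and strictly to zero, unless it vanishes identically. For either subscript define
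\[
S(e)=\sup_{s\ge0}\{\iota(s)-se/2\},\qquad 0\le e\le\rho .
\]
Then $S$ is non-negative, convex and non-increasing, and it vanishes for $e\ge m(0)$. Also $S(0)=\lim_{e\downarrow0}S(e)$, possibly infinite, and $S'(m(s))=-s/2$ whenever $s>0$ and $m(s)>0$.

A CA1 cell enters through the information it gives about a Gaussian field that is partly known already. Let $\mu$ and $h-\mu$ be independent centred Gaussians with variances $c(\rho-e)$ and $ce$, and put
\[
\psi(e)=I(h;U\mid\mu),\qquad U=f(h+\sigma Z).
\]
We write $\psi_k$ for this function for type $k$, and $\psi_j$ for cell $j$.

\begin{lemma}\label{le:cell}
If $U$ is any function of $h+\sigma Z$, possibly randomised, then $\psi$ is $C^3$ and concave on $[0,\rho]$, with $\psi(0)=0$ and $0\le2\psi'(e)\le c/(\sigma^2+ce)$. If $U$ is a monotonic, non-constant function of $h+\sigma Z$, then in addition:
\begin{enumerate}
\item[(i)] $\psi'>0$, and $1/\psi'$ is concave;
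\item[(ii)] $(\sigma^2+ce)\psi'(e)$ is non-decreasing;
\item[(iii)] for every $\lambda\ge0$, the map $T_\lambda(e)=\psi^{-1}\big(\min\{\psi(e)+\lambda,\psi(\rho)\}\big)$ is concave.
\end{enumerate}
\end{lemma}

Part (i) is an analogue, for the output of a neuron, of Toscani's (2015) concavity of reciprocal Fisher information along the heat flow of a log-concave density. The proof uses the drift representation of F\"ollmer (1985).

\begin{proof}
Let $b_t$ be a Brownian motion and $\tau=c\rho+\sigma^2$. Realise $h$ as $b_{c\rho}$ and $h+\sigma Z$ as $b_\tau$. With $J(t)=I(b_t;U)$ we have
\[
\psi(e)=J(c\rho)-J(c\rho-ce).
\]
For $t<\tau$, let $L(t,b)$ be the log-likelihood ratio of the observed $U$ given $b_t=b$, relative to its unconditional law. Thus $J(t)=\E L(t,b_t)$. Write $L_n$ for the $n$th derivative in $b$. Differentiating the Gaussian kernel gives
\begin{equation}\label{eq:L}
L_1=\frac{\E[b_\tau-b_t\mid U,b_t]}{\tau-t},\qquad
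L_2=\frac{\Var(b_\tau\mid U,b_t)}{(\tau-t)^2}-\frac1{\tau-t}.
\end{equation}
The higher derivatives are rescaled conditional cumulants of $b_\tau-b_t$, so all their moments are locally bounded for $t<\tau$.

Given $U$, the process $b_t$ has drift $L_1$, and $\partial_tL+\frac12L_2+\frac12L_1^2=0$. By It\^o's formula, the drifts of $L$, $L_1$ and $L_2$ along the path are $\frac12L_1^2$, $0$ and $-L_2^2$. Hence $\Phi=2J'$ satisfies
\[
\Phi=\E L_1^2=-\E L_2,\qquad \Phi'=\E L_2^2,\qquad
\Phi''=\E L_3^2-2\,\E L_2^3 ,
\]
where the second expression for $\Phi$ follows from (\ref{eq:L}). In particular $0\le\Phi\le1/(\tau-t)$ and $\Phi'\ge0$. Since $2\psi'(e)=c\,\Phi(c\rho-ce)$, this proves the first assertion.

If $f$ is monotonic and non-constant, its level sets are points or proper intervals. Conditioning a Gaussian on such a set strictly reduces its variance, so $-1/(\tau-t)\le L_2<0$. Thus $\Phi>0$, and by the Cauchy--Schwarz inequality
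\[
\Phi\,\Phi''\ \ge\ 2\,\E|L_2|\;\E|L_2|^3\ \ge\ 2(\E L_2^2)^2=2\Phi'^2 .
\]
This says that $1/\Phi$ is concave, which is (i). The bound on $|L_2|$ gives $\Phi'\le\Phi/(\tau-t)$, which is (ii).

For (iii), write $\nu=1/\psi'$ and $T=T_\lambda$. While $T<\rho$ we have $T'(e)=\nu(T(e))/\nu(e)$. Therefore
\[
(\ln T')'(e)=\frac{\nu'(T(e))-\nu'(e)}{\nu(e)}\le0 ,
\]
because $T(e)\ge e$ and $\nu$ is concave. Once $T$ reaches $\rho$ it is constant, and this preserves concavity.
\end{proof}

\subsection*{The information for a given wiring}

For $\mathbf e\in[0,\rho]^N$, let $\bar e_j$ be the average of $e_i$ over $i\in\partial j$. Define
\begin{equation}\label{eq:AB}
\begin{aligned}
A(W)&=\frac1N\min_{\mathbf e}\Big\{\sum_iS_A(e_i)+\sum_j\psi_j(\bar e_j)\Big\},\\
B(W)&=\frac1N\min_{\mathbf e}\Big\{\sum_iS_B(e_i)+\sum_j\psi_j(\bar e_j)\Big\}.
\end{aligned}
\end{equation}

\begin{theorem}\label{th:formula}
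In the large-network limit, $i(W)=A(W)-B(W)+o(1)$, uniformly over all wirings.
\end{theorem}

Like the replica expression of Treves, this is a difference of two extrema, but there is now an order parameter for every CA3 cell. The proof is in Appendix~A.

Let $d_{ik}$ be the number of type $k$ cells contacted by CA3 cell $i$, divided by $C_k$. Call a wiring \emph{balanced} if $\sum_{i,k}|d_{ik}-\alpha_k|=o(N)$. Random wiring is balanced with high probability. Concavity gives
\[
\sum_j\psi_j(\bar e_j)\ge\sum_{i,k}d_{ik}\psi_k(e_i),
\]
so for a balanced wiring constant vectors are asymptotically optimal in (\ref{eq:AB}). Every balanced wiring, whatever its topography, therefore transmits
\begin{equation}\label{eq:mix}
\imix(\alpha)=\min_e\Big\{S_A(e)+\sum_k\alpha_k\psi_k(e)\Big\}
-\min_e\Big\{S_B(e)+\sum_k\alpha_k\psi_k(e)\Big\}.
\end{equation}
For a single type $k$ at expansion ratio $\beta\ge0$ we write this as
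\begin{equation}\label{eq:ik}
i_k(\beta)=\min_e\{S_A(e)+\beta\psi_k(e)\}-\min_e\{S_B(e)+\beta\psi_k(e)\}.
\end{equation}

\section{Which wiring transmits the most information?}

If retrieval is perfect, so that $x$ is a function of $\eta$, the answer is immediate. Then $B(W)=0$, and using a constant vector in $A(W)$ shows that no wiring exceeds $\imix$ in the limit. Random wiring is optimal, and any advantage of structure must be due to retrieval noise.

A \emph{module} is a group of CA3 cells together with CA1 cells of one type, wired to that group alone in a balanced way. A \emph{segregated} wiring is a union of disjoint modules. Let module $l$ contain a fraction $n_l$ of CA3, and have type $k_l$ and expansion ratio $\beta_l\ge0$. Define
\begin{equation}\label{eq:seg}
\iseg(\alpha)=\sup\Big\{\sum_ln_l\,i_{k_l}(\beta_l):\ \sum_ln_l=1,\
\sum_{l:\,k_l=k}n_l\beta_l\le\alpha_k\ \text{for all }k\Big\},
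\end{equation}
the supremum being over finite families of modules.

Each such family can be built in the large-network limit, with any spare CA1 cells attached to a separate group of $o(N)$ CA3 cells. Information is additive over disjoint modules, so
\begin{equation}\label{eq:lower}
\liminf\ \max_Wi(W)\ge\iseg(\alpha).
\end{equation}
For fixed $(k_l,\beta_l)$, the choice of the $n_l$ is a linear programme with $K+1$ constraints. Hence $K+1$ modules suffice in (\ref{eq:seg}).

The condition for equality in (\ref{eq:lower}) concerns only the first minimum in (\ref{eq:ik}). The point $e=m_A(s)$ is stationary there when $\beta$ equals
\[
\beta_k(s)=\frac{s}{2\psi_k'(m_A(s))}.
\]
We shall require that this curve does not fold back:
\begin{equation}\label{eq:cond}
\beta_k(s)\text{ is non-decreasing in }s,\text{ for every type }k.
\end{equation}
Nothing is required of the second minimum. Appendix~B shows that (\ref{eq:cond}) holds at every noise level if $x$ has a log-concave law, and at sufficiently large noise if $x$ has a finite fourth moment.

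\begin{theorem}\label{th:main}
Suppose that the response functions are monotonic and that (\ref{eq:cond}) holds. Then in the large-network limit
\[
\max_W\,i(W)\ \longrightarrow\ \iseg(\alpha),
\]
where the maximum is over all wirings. Thus segregated wirings with at most $K+1$ modules come arbitrarily close to the optimum.
\end{theorem}

\begin{proof}
By (\ref{eq:lower}), only an upper bound is needed. We shall convert the minimiser of $B(W)$ into a trial vector for $A(W)$, using a map that does not depend on $W$.

\emph{Prices.} The function $\iseg$ is concave and non-decreasing on $[0,\infty)^K$. It is finite, since $0\le i_k(\beta)\le\beta\psi_k(\rho)$. Choose a supergradient $(\lambda_1,\dots,\lambda_K)$ at $\alpha$. Its entries are non-negative. Put $\kappa=\iseg(\alpha)-\sum_k\lambda_k\alpha_k$. Applied to a network made of one module, the supergradient inequality gives
\begin{equation}\label{eq:price}
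i_k(\beta)\le\kappa+\lambda_k\beta\qquad\text{for all }k\text{ and all }\beta\ge0 .
\end{equation}
In particular $\kappa\ge0$. Let $T_k$ be the map of Lemma~\ref{le:cell}(iii) for $\psi_k$ and $\lambda_k$, and set
\[
\varphi=\min_kT_k .
\]
As a minimum of concave functions, $\varphi$ is concave.

\emph{CA3 cells.} We claim that for all $k$ and all $e'\in[0,\rho]$,
\begin{equation}\label{eq:ca3}
S_A(T_k(e'))\le S_B(e')+\kappa .
\end{equation}
Write $e=T_k(e')$. If $e\ge m_A(0)$, the left side is zero and there is nothing to prove.

Suppose that $0<e<m_A(0)$. Then $e<\rho$, so $\psi_k(e)=\psi_k(e')+\lambda_k$. Write $e=m_A(s_0)$ and take $\beta=\beta_k(s_0)$. The derivative of $S_A+\beta\psi_k$ at $m_A(s)$ is
\[
\psi_k'(m_A(s))\,\big(\beta-\beta_k(s)\big).
\]
By (\ref{eq:cond}) it is non-positive to the left of $e$ and non-negative to the right. Beyond $m_A(0)$ the function is increasing. Thus $e$ is a global minimiser of $S_A+\beta\psi_k$. Using $e'$ as a trial point in the second minimum of (\ref{eq:ik}), we obtain
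\[
i_k(\beta)\ \ge\ S_A(e)-S_B(e')+\beta\big(\psi_k(e)-\psi_k(e')\big)
=S_A(e)-S_B(e')+\beta\lambda_k .
\]
With (\ref{eq:price}) this proves (\ref{eq:ca3}). The remaining case $e=0$ occurs only for $e'=0$, and follows by letting $e'\downarrow0$.

\emph{CA1 cells.} Now take any wiring. Let $\mathbf e'$ attain $B(W)$, and put $e_i=\varphi(e_i')$. Each $e_i$ equals $T_k(e_i')$ for some $k$, so (\ref{eq:ca3}) gives $S_A(e_i)\le S_B(e_i')+\kappa$. For a CA1 cell $j$ of type $k$, Jensen's inequality gives
\[
\bar e_j\le\varphi(\bar e_j')\le T_k(\bar e_j'),
\qquad\text{and hence}\qquad
\psi_k(\bar e_j)\le\psi_k(\bar e_j')+\lambda_k .
\]
Summing over all cells of both kinds,
\[
A(W)\le B(W)+\kappa+\sum_k\lambda_k\alpha_k+o(1)=B(W)+\iseg(\alpha)+o(1).
\]
Theorem~\ref{th:formula} completes the proof.
\end{proof}

\section{Non-uniform convergence}

Suppose now that the types differ only in convergence, with $c_k=C_k/C$, and that their proportions may be chosen as well as the wiring.

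\begin{corollary}\label{co:budget}
Assume (\ref{eq:cond}) for each of the finitely many available convergences. Among all networks with at most $\alpha N$ CA1 cells and at most $\omega CN$ synapses, the greatest information tends to
\[
\sup\Big\{\sum_{l=1}^3n_l\,i_{k_l}(\beta_l):\ n_l\ge0,\ \sum_ln_l=1,\
\sum_ln_l\beta_l\le\alpha,\ \sum_ln_l\beta_lc_{k_l}\le\omega\Big\}.
\]
\end{corollary}

\begin{proof}
Pass to a subsequence of optimal networks along which the numbers of cells of each type, divided by $N$, converge. Types with $o(N)$ cells may be deleted, since each cell contributes a bounded amount of information. Theorem~\ref{th:main} then bounds the limit by the supremum over segregated wirings within the budget. There are three linear constraints on the $n_l$, so three modules suffice. The converse is the construction used for (\ref{eq:lower}).
\end{proof}

Plot the information $i_k(\beta)$ of the uniform networks against their resources $(\beta,\beta c_k)$. The corollary says that the optimum is the least non-decreasing concave function lying above this plot. A uniform random network can be improved, by any spread of convergence combined with any topography, exactly when it lies strictly below that envelope.

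We can also ask whether cells of different convergence gain anything from sharing their inputs, as they do in the random networks of Schultz et al.\ (1998).

\begin{proposition}\label{pr:mix}
Assume (\ref{eq:cond}), and let $e$ and $e'$ attain the two minima in (\ref{eq:mix}). Give the cells of type $k$ a module of their own, containing a fraction $n_k\propto\alpha_k\psi_k'(e)$ of CA3. This wiring transmits at least $\imix(\alpha)$. If $x$ is not a function of $\eta$, it transmits strictly more unless $\psi_k'(e')/\psi_k'(e)$ is the same for all $k$.
\end{proposition}

\begin{proof}
The slope of $S_A$ runs from $-\infty$ to $0$ on $(0,m_A(0))$, while the $\psi_k'$ are positive and bounded. So $e$ is interior, and $e=m_A(s)$ with $s=2\sum_k\alpha_k\psi_k'(e)$. Module $k$ has expansion ratio $\alpha_k/n_k=\beta_k(s)$. As in the proof of (\ref{eq:ca3}), $e$ attains the first minimum in every module. The total of the first minima is therefore unchanged by segregation.

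Using $e'$ in every module shows that the total of the second minima does not increase. If it is unchanged, then $e'$ is a minimiser in every module. When $x$ is not a function of $\eta$, the point $e'$ is interior, and so
\[
-S_B'(e')=\beta_k(s)\,\psi_k'(e')=\frac s2\,\frac{\psi_k'(e')}{\psi_k'(e)}
\qquad\text{for every }k. \qedhere
\]
\end{proof}

For linear cells with a common noise level the ratio is $(\sigma^2+c_ke)/(\sigma^2+c_ke')$, which distinguishes any two convergences whenever $e\ne e'$. The proof shows where the gain comes from. Mixing the types adds nothing to the information about the retrieved signal, and it can only increase the part of that information which concerns retrieval errors.

\section{Sparse patterns}

Very sparse codes have first-order transitions, and so lie outside Theorem~\ref{th:main}. They can be treated directly, using the all-or-nothing behaviour of the scalar channel (see Reeves et al., 2019). If $V$ is Bernoulli with mean $p\to0$, then, uniformly in $\gamma\ge0$,
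\begin{equation}\label{eq:aon}
I(V;\gamma V+Z)=p\min\{\gamma^2/2,\ \ln(1/p)\}+o\big(p\ln(1/p)\big).
\end{equation}
Indeed, the information is at most $p\gamma^2/2$ and at most the entropy of $V$. For the lower bound we may assume $\gamma\to\infty$. The event $\gamma V+Z>\gamma-\sqrt\gamma$ has probability tending to one given $V=1$, and unconditional probability at most $p+e^{-(\gamma-\sqrt\gamma)^2/2}$. The information is at least $p$ times the relative entropy between these two probabilities, which gives (\ref{eq:aon}).

A uniform error in $\iota$ produces at most the same error in $S$, and hence in $A(W)$ or $B(W)$, for every wiring. We use this in both results below.

Let $\eta$ and the retrieved rate $V$ be binary with mean $a$, and let $P(V=1\mid\eta=1)=q\in(0,1)$. Thus a fraction $1-q$ of the retrieved activity is spurious. Normalise the signal as $x=V/\sqrt a$, so that $\rho=1$. Put $\ell=a\ln(1/a)$, which is the entropy of $\eta$ to leading order.

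\begin{theorem}\label{th:sparse}
Let $\alpha_k=\ell\,\bar\alpha_k$ with $\bar\alpha_k$ fixed, and put $\Psi=\sum_k\bar\alpha_k\psi_k$. Take the large-network limit, and then $a\to0$. Both $\max_Wi(W)/\ell$ and $\iseg/\ell$ tend to $q\min\{1,\Psi(1)\}$, whereas
\[
\imix/\ell\ \longrightarrow\ \min\{1,\Psi(1)\}-\min\{1-q,\Psi(1-q)\}.
\]
\end{theorem}

For the maximum, the large-network limit may be read as either an upper or a lower limit.

\begin{proof}
By (\ref{eq:aon}), up to uniform errors $o(\ell)$,
\[
\iota_A(s)=\min\{s/2,\ell\},\qquad \iota_B(s)=(1-q)\min\{s/2,\ell\}.
\]
Here the event $\eta=1$ contributes at most $a\ln2$ to $\iota_B$. We may therefore use $S_A(e)=\ell(1-e)$ and $S_B(e)=\ell\,[1-q-e]^+$. The formula for $\imix$ follows, because a concave function is minimised at an end of an interval.

In $B(W)$ we may restrict to $e_i\le1-q$ and write $e_i=(1-q)y_i$. Concavity gives $\psi_j((1-q)y)\ge(1-q)\psi_j(y)$, so $B(W)\ge(1-q)A(W)$. Using the constant trial vectors $0$ and $1$ in $A(W)$, we find in the large-network limit
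\[
A(W)-B(W)\le qA(W)\le q\ell\min\{1,\Psi(1)\}.
\]
A module of type $k$ with expansion ratio $\ell/\psi_k(1)$ has first minimum $\ell$, and second minimum at most $(1-q)\ell$. There are enough CA1 cells for such modules to cover a fraction $\min\{1,\Psi(1)\}$ of CA3, and this attains the bound.
\end{proof}

For one type of cell with $\Psi(1)\le1-q$, the fraction of the optimum achieved by random wiring is thus
\[
\frac{\psi(1)-\psi(1-q)}{q\,\psi(1)}\ \le\ \frac{-\ln(1-q)}{2q\,\psi(1)},
\]
by the bound on $\psi'$ in Lemma~\ref{le:cell}. For threshold-linear cells $\psi(1)\to\infty$ as $\sigma\to0$, by lower semicontinuity of mutual information. Random wiring can therefore lose an arbitrarily large factor.

Segregation does not survive every first-order transition, however.

\begin{proposition}\label{pr:counter}
Theorem~\ref{th:main} is false without condition (\ref{eq:cond}), even for a single type of linear cell.
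\end{proposition}

\begin{proof}
Take $c=\sigma=1$ and $f(y)=y$, so that $\psi(e)=\frac12\ln(1+e)$. Put
\[
v=0.4,\qquad \beta_*=\frac1{\psi(1+v)-\psi(v)}>1,\qquad
u=\frac{\beta_*\psi(v)}v<\beta_* .
\]
Let $V_1,V_2$ be independent Bernoulli variables with small means $a$ and $p$, where $p\ln(1/p)=v\beta_*\ell$. Generate $V_2$ by randomly thinning a Bernoulli variable $\eta_2$ of mean $p^{1-u/\beta_*}$. Set $x=(V_1/\sqrt a,\,V_2\sqrt{v/p})$ and $\eta=(V_1,\eta_2)$.

Measure information and expansion ratios in units of $\ell$, and let $a\to0$. By (\ref{eq:aon}) the limiting functions are
\[
S_A(e)=\max\{1+v-e,\ 1+\beta_*(v-e)\},\qquad S_B(e)=u\,[v-e]^+ .
\]
For a module of ratio $\beta$, the first minimum is at most $\min\{\beta\psi(1+v),1+\beta\psi(v)\}$, and the second equals $\psi(v)\min\{\beta,\beta_*\}$. Since $\psi(v)\le1/\beta_*$, the module transmits at most $\beta/\beta_*$. At overall ratio $\beta_*$, every segregated wiring therefore transmits at most $1$.

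Now let each CA1 cell take $55\%$ of its inputs from one half of CA3 and $45\%$ from the other, evenly within each half. Jensen's inequality, applied to pairs made of one input from each half, reduces (\ref{eq:AB}) to minimising
\[
\tfrac12S(e_1)+\tfrac12S(e_2)+\beta_*\psi(0.55e_1+0.45e_2).
\]
For $S_A$ this decreases in each variable on $[0,v]$ and is concave on $[v,1+v]^2$, so only four corners need be examined. The two diagonal corners give $1+\beta_*\psi(v)$. The other two give more, because $1.85^2>1.4\times2.4$. For $S_B$, the point $(0,v)$ gives less than $\beta_*\psi(v)$, because $1.18^2<1.4$. This wiring transmits more than $1$, and the strict inequality persists for small positive $a$.
\end{proof}

\section{Discussion and summary}

For monotonic cells of large convergence, and in the absence of a first-order transition, the search over all wiring diagrams reduces to taking a concave envelope of the curves for uniform random networks. Those curves, introduced as a simplification, thus determine what any wiring can achieve.

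In the model studied here, and under the same condition, a gain from unequal convergence does not depend on cells of different convergence sharing inputs. It is retained, and can be increased, when they are placed in separate circuits. With perfect retrieval nothing improves on random wiring. The advantage of segregation appears when CA3 makes errors, because it lets CA1 spend less of its capacity on reporting them. The modules must differ in cell type or expansion ratio for this to happen, since dividing a balanced network into identical copies changes nothing.

These conclusions concern a model. The CA3 cells are independent, the weights are Gaussian and known to the observer, and no account is taken of how easily the information can be read out. Two mathematical questions remain. One is the rectified Hebbian rule, for which a CA1 cell responds to two fields and the order parameters become matrices. The other is the optimum when (\ref{eq:cond}) fails. Theorem~\ref{th:sparse} settles one such case, and Proposition~\ref{pr:counter} shows that the general answer must include other kinds of wiring.

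\section*{Appendix A. Proof of Theorem~\ref{th:formula}}

We use adaptive interpolation (Barbier and Macris, 2019), with one interpolation parameter for each CA3 cell. The order parameters are controlled simultaneously by a covering argument of the kind used for mean-field partition functions by Chatterjee and Dembo (2016) and Basak and Mukherjee (2017).

In this appendix $x$ and $U$ denote whole patterns. Let $\Theta_i$ be either a constant for all $i$, or $\eta_i$ for all $i$, and let $\iota$ and $S$ be the corresponding functions. Since $Ni(W)=I(x;U\mid G)-I(x;U\mid G,\eta)$, it suffices to evaluate $\mathcal I=I(x;U\mid G,\Theta)$.

Put $w_{ji}=1/|\partial j|$ for $i\in\partial j$, and $w_{ji}=0$ otherwise. Let $C_0=\min_kC_k$ and $\psi^*(r)=\max_{0\le e\le\rho}\{\psi(e)-re/2\}$. We shall prove that $\mathcal I=\mathcal P+o(N)$, where
\begin{equation}\label{eq:P}
\mathcal P=\min_{0\le r_j\le c_j/\sigma_j^2}
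\Big\{\sum_j\psi_j^*(r_j)+\sum_i\iota\Big(\sum_jw_{ji}r_j\Big)\Big\}.
\end{equation}
By concave duality, both $\mathcal P$ and the corresponding minimum in (\ref{eq:AB}) equal the joint minimum of
\[
\sum_j\psi_j^*(r_j)+\sum_iS(e_i)+\tfrac12\sum_{j,i}r_jw_{ji}e_i .
\]
So this will prove the theorem. All estimates below are uniform in $W$.

\subsection*{A.1 Three reductions}

\emph{Finite outputs.} Fix $\varepsilon>0$. For each type, quantise the output finely, and then replace it by a uniformly random symbol with small probability. This gives an output $\tilde U_j$ that loses at most $\varepsilon$ nats about a field $h\sim\mathcal N(0,c\rho)$. The function $\psi$ changes by at most $\varepsilon$.

Let $\Delta(h)$ be the conditional relative entropy of $U_j$ given $\tilde U_j$, under the field $h$, with respect to its conditional law under the Gaussian field. The outputs are independent given their fields, so the loss in $\mathcal I$ is
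\[
I(x;U\mid\tilde U,G,\Theta)\le\sum_j\E\Delta(h_j).
\]
By data processing, $\Delta(h)=O(1+h^2)$. Given $x$, the field $h_j$ is a centred Gaussian whose variance tends to $c\rho$ in $L^1$. Hence $\E\Delta(h_j)\le\varepsilon+o(1)$.

We may therefore assume that cell $j$ is described by probabilities $p_j(u\mid h)$ on a finite alphabet, bounded away from zero. Their derivatives in $h$ are bounded, because of the Gaussian noise.

\emph{Finite inputs.} We now have $\mathcal I=H(U\mid G,\Theta)-H(U\mid G,x)$. If the fields are changed by a small amount in mean square, the old and new outputs can be coupled so that each differs with small probability. By Fano's inequality, every conditional entropy of $U$ then changes by a small multiple of $N$.

We can thus replace $x_i$ by a finitely valued function of it that is close in $L^2$ and has the same $\rho$. Under such approximations $\iota$ converges pointwise, by Wasserstein continuity of the entropy of Gaussian-smoothed laws (Polyanskiy and Wu, 2016). The functions are monotonic and at most $\frac d2\ln(1+s\rho/d)$, so the error divided by $1+s$ tends to zero uniformly. The arguments of $\iota$ in (\ref{eq:P}) sum to $O(N)$. Hence $\mathcal P/N$ also changes little, and we may assume that $x_i$ takes finitely many values.

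\emph{Bounded divergence.} Fix a large $D$, and call $i$ heavy if $\sum_jw_{ji}>D$. Split each heavy cell into independent cells that share out its synapses, so that each has $\sum_jw_{ji}\le D$. This can be done with $O(N/D)$ cells in all. Since $\iota$ is now bounded, $\mathcal P$ changes by $O(N/D)$.

In either network, conditioning on the signals of the cells concerned changes $\mathcal I$ by $O(N/D)$. Their contribution to $h_j$ is then a known offset
\[
g_j\Big(c_j\sum_{i\ \rm concerned}w_{ji}|x_i|^2\Big)^{1/2},
\]
with independent standard Gaussians $g_j$. Replacing $|x_i|^2$ by $\rho$ changes the sum by $O(C_0^{-1/2})$ in $L^1$. By the coupling above, it changes the information by $o(N)$. After this replacement the two models coincide. We may therefore assume that $\sum_jw_{ji}\le D$ for all $i$.

The errors in these three reductions are sent to zero after the large-network limit.

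\subsection*{A.2 Concentration of the partition function}

Retain each output $U_j$ independently with probability $t$. Observe also $Y_i=\sqrt{s_i}\,x_i+Z_i'$, with independent standard Gaussians $Z_i'$ and uniformly bounded $s_i$. The posterior weight of a trial pattern $x'$ is
\[
\prod_{j\ \rm retained}p_j(U_j\mid h_j(x'))\ \prod_ie^{\mathcal H_i}P(x_i'\mid\Theta_i),
\qquad
\mathcal H_i=s_i\,x_i\!\cdot\!x_i'+\sqrt{s_i}\,Z_i'\!\cdot\!x_i'-\tfrac12s_i|x_i'|^2 .
\]
Let $\mathcal Z(s)$ be the sum of these weights, and let $\langle\cdot\rangle$ denote the posterior average. We claim that $\ln\mathcal Z(s)-\E\ln\mathcal Z(s)$ is sub-Gaussian with variance parameter $O(N)$.

Normalise $e^{\mathcal H_i}P(\cdot\mid\Theta_i)$ to a probability $\pi_i$. The logarithms of the normalising constants are independent and of size $O(1+|Z_i'|)$, so their sum has the required property. What remains is $\ln\mathcal Z^\circ$, where $\mathcal Z^\circ$ is the average of the product of the $p_j$ under $\prod_i\pi_i$.

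Given all the pairs $(x_i,\pi_i)$, the weights, output and retention of cell $j$ are independent over $j$. Changing them for one $j$ changes $\ln\mathcal Z^\circ$ by $O(1)$. McDiarmid's inequality therefore applies around the conditional mean $\Lambda$. It remains to show that $\Lambda$ has bounded differences in the independent pairs $(x_i,\pi_i)$.

Multiply all the weights leaving cell $i$ by $z\in[0,1]$, in both the true and the trial fields. At $z=0$, $\Lambda$ does not depend on $(x_i,\pi_i)$. Write $\chi_j(h)=\partial_h\ln p_j(U_j\mid h)$ for retained cells, and $\chi_j=0$ for the others. With expectations conditional on all the pairs,
\[
\frac{d\Lambda}{dz}=\sum_j\sqrt{c_jw_{ji}}\;\E\,G_{ij}\cdot
\Big[x_i\,\chi_j(h_j(x))\ln\frac{\mathcal Z^\circ}{\mathcal Z^\circ_{-j}}
+\big\langle x_i'\,\chi_j(h_j(x'))\big\rangle\Big].
\]
Here $\mathcal Z^\circ_{-j}$ omits the factor $p_j$. It could be inserted because $\chi_j(h_j(x))$ has mean zero over $U_j$. After averaging over $U_j$, the bracket has gradient $O(\sqrt{w_{ji}})$ in $G_{ij}$. Gaussian integration by parts gives $d\Lambda/dz=O(\sum_jw_{ji})=O(D)$. A second use of McDiarmid's inequality proves the claim.

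\subsection*{A.3 Concentration of the overlaps}

Put
\[
q_i=\E\langle x_i\cdot x_i'\rangle,\qquad e_i=\rho-q_i,\qquad
R_j=\sum_iw_{ji}\,x_i\cdot x_i' .
\]
Thus $e_i$ is the mean square error in estimating $x_i$, and $q_i$ is non-decreasing in every coordinate of $s$. Suppose that all $s_i\ge u_0>0$, and fix $0<\delta\le u_0/(2D)$. We show that
\begin{equation}\label{eq:conc}
\sum_j\Var R_j\le O(1)\sum_i\big[q_i(s+\delta D\one)-q_i(s-\delta D\one)\big]
+O(\delta N)+o(N).
\end{equation}
Variances are under $\E\langle\cdot\rangle$. The $O(\cdot)$ constants may depend on $u_0$, but not on $\delta$ or $t$.

Let $\mathcal L_i=\partial\mathcal H_i/\partial s_i$. The true pattern $x$ and independent posterior samples $x',x''$ are exchangeable. Integration by parts in $Z_i'$ gives $\partial_{s_i}\E\ln\mathcal Z=\E\langle\mathcal L_i\rangle=q_i/2$. It also gives
\[
\E\Big\langle R_j\sum_iw_{ji}\mathcal L_i\Big\rangle
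=\E\langle R_j^2\rangle-\frac12\E\Big\langle R_j\sum_iw_{ji}\,x_i'\cdot x_i''\Big\rangle
\ \ge\ \frac12\E\langle R_j^2\rangle ,
\]
by Cauchy--Schwarz. So the covariance of $R_j$ with $\sum_iw_{ji}\mathcal L_i$ is at least $\frac12\Var R_j$. As $R_j$ is bounded, it suffices to bound the expectation of
\[
\sum_j\Big|\sum_iw_{ji}(\mathcal L_i-q_i/2)\Big|
=\max_{\zeta\in\mathcal B}\ \zeta\cdot(\mathcal L-q/2).
\]
Here $\mathcal B\subset[-D,D]^N$ consists of the vectors $\zeta_i=\sum_j\epsilon_jw_{ji}$ with $\epsilon_j=\pm1$.

The Gaussian width of $\mathcal B$ is at most $\sum_j(\sum_iw_{ji}^2)^{1/2}\le M/\sqrt{C_0}$. By Sudakov's inequality, $\mathcal B$ has a net $\mathcal B'\subset\mathcal B$ of Euclidean radius $C_0^{-1/4}\sqrt N$ with $\ln|\mathcal B'|=O(N/\sqrt{C_0})=o(N)$. Restricting the maximum to $\mathcal B'$ costs $o(N)$ in expectation. By Jensen's inequality,
\[
\delta\Big\langle\max_{\zeta\in\mathcal B'}\zeta\cdot(\mathcal L-q/2)\Big\rangle
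\le\ln|\mathcal B'|+\max_{\zeta\in\mathcal B'}
\Big\{\ln\langle e^{\delta\zeta\cdot\mathcal L}\rangle-\tfrac\delta2\,\zeta\cdot q\Big\}.
\]
Taylor expansion of $\sqrt{s_i}$ gives
\[
\ln\langle e^{\delta\zeta\cdot\mathcal L}\rangle
\le\ln\mathcal Z(s+\delta\zeta)-\ln\mathcal Z(s)+O\Big(\delta^2\sum_i|Z_i'|\Big).
\]
By A.2, the logarithms of the partition functions can be replaced by their means, simultaneously over $\mathcal B'$, at expected cost $O(\sqrt{N\ln(2|\mathcal B'|)})=o(N)$. Finally, monotonicity of the $q_i$ gives
\[
\E\ln\frac{\mathcal Z(s+\delta\zeta)}{\mathcal Z(s)}-\frac\delta2\,\zeta\cdot q(s)
\le\frac{\delta D}2\sum_i\big[q_i(s+\delta D\one)-q_i(s-\delta D\one)\big].
\]
Dividing by $\delta$ proves (\ref{eq:conc}).

\subsection*{A.4 The information added by one cell}

Let $I_j$ be the information that $U_j$ gives about $x$, conditional on all the other observations. It is bounded. We claim that
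\begin{equation}\label{eq:one}
I_j-\psi_j(\bar e_j)\to0
\quad\text{whenever}\quad C_0\to\infty\ \text{ and }\ \frac{\Var R_j}{1-t}\to0 .
\end{equation}
Pass to a subsequence along which the type is fixed and $\bar e_j\to e$. Condition on the event that $U_j$ is not retained, which has probability $1-t$. Under this conditioning we still have $R_j\to\rho-e$ in $L^2$, and the weights of cell $j$ are independent of $x$ and of the posterior. Also $\sum_iw_{ji}|x_i|^2\to\rho$. By exchangeability and conditional averaging, in $L^2$,
\[
\sum_iw_{ji}|\langle x_i'\rangle|^2\to\rho-e,\qquad
\sum_iw_{ji}|x_i'-\langle x_i'\rangle|^2\to e,\qquad
\sum_iw_{ji}|x_i'-x_i''|^2\to2e .
\]
Put $\mu_j=\langle h_j(x')\rangle$. The first limit shows that $\mu_j$ converges in law to $\mathcal N(0,c(\rho-e))$. Expanding the square and integrating over the weights, the other two show that for every real $y$,
\[
\E\Big|\big\langle\exp\big(\mathrm iy(h_j(x')-\mu_j)\big)\big\rangle-\exp(-cey^2/2)\Big|^2\to0 .
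\]
The posterior law of $h_j-\mu_j$ thus converges weakly, in probability, to $\mathcal N(0,ce)$. The information passed by the channel $p_j$ is a bounded, weakly continuous function of the law of its input. Hence $I_j\to\psi_j(e)$, which proves (\ref{eq:one}).

\subsection*{A.5 Interpolation}

Let $F(t,s)$ be the information about $x$ in the retained outputs and the $Y_i$, given $G$, $\Theta$ and the retained set. Then
\[
\partial_tF=\sum_jI_j,\qquad \partial_{s_i}F=\frac{e_i}2,\qquad
F(0,s)=\sum_i\iota(s_i),\qquad F(1,u\one)=\mathcal I+O(uN).
\]
Run $t$ from $1$ down to $0$ along the path
\[
-\frac{ds_i}{dt}=\sum_jw_{ji}r_j,\qquad s(1)=u\one .
\]
We use two choices of $r$. The first is a constant minimiser of (\ref{eq:P}), and the second is $r_j=2\psi_j'(\bar e_j(t,s))$. In both cases the right side is non-negative, uniformly bounded, locally Lipschitz, and non-decreasing in every coordinate of $s$. Solutions therefore stay ordered and their differences do not shrink:
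\[
s(t;u')-s(t;u)\ge(u'-u)\one\qquad\text{for }u'>u .
\]
Put $Q(u)=\sum_iq_i(t,s(t;u))$, a non-decreasing function with values in $[0,\rho N]$. The sum on the right of (\ref{eq:conc}) is at most $Q(u+\delta D)-Q(u-\delta D)$. Its average over $u\in[u_0,2u_0]$ is at most $2\delta D\rho N/u_0$.

Let $N\to\infty$ and then $\delta\to0$. We find that $\sum_j\Var R_j=o(N)$ on average over $u$, uniformly in $t$. By (\ref{eq:one}) and boundedness, $\sum_j|I_j-\psi_j(\bar e_j)|=o(N)$ on average over $u$ and $t$. Integrating along the path gives
\[
\mathcal I=\frac1{u_0}\int_{u_0}^{2u_0}\!\Big\{\sum_i\iota(s_i(0))
+\int_0^1\sum_j\Big[\psi_j(\bar e_j)-\frac{r_j\bar e_j}2\Big]dt\Big\}\,du
+O(u_0N)+o(N).
\]
For the first choice of $r$, the square bracket is at most $\psi_j^*(r_j)$, and $\iota$ is Lipschitz. So $\mathcal I\le\mathcal P+O(u_0N)+o(N)$.

For the second choice, the square bracket equals $\psi_j^*(r_j)$. Since $\psi_j^*$ is convex and $\iota$ is non-decreasing, the expression in braces is at least the objective in (\ref{eq:P}) evaluated at $\int_0^1r\,dt$. So $\mathcal I\ge\mathcal P-O(u_0N)-o(N)$. Letting $u_0\to0$ completes the proof. \hfill$\square$

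\section*{Appendix B. Parameter values satisfying condition (\ref{eq:cond})}

Let $\Sigma$ be the covariance of $x$ given $\sqrt s\,x+Z$. Then $m_A=\E\tr\Sigma$ and $m_A'=-\E\tr\Sigma^2$ (Payar\'o and Palomar, 2009). By Lemma~\ref{le:cell}(ii), condition (\ref{eq:cond}) holds for every monotonic response function if $s(\sigma^2+c\,m_A(s))$ is non-decreasing. This is the inequality
\begin{equation}\label{eq:suff}
\E\tr(s\Sigma^2-\Sigma)\le\sigma^2/c\qquad\text{for all }s>0 .
\end{equation}
It holds in each of the following cases.

\begin{enumerate}
\item The law of $x$ is log-concave. The Brascamp--Lieb inequality then bounds every eigenvalue of $\Sigma$ by $1/s$.

\item $\sigma^4\ge d(d+2)\,c^2\,\E|x-\E x|^4$. Indeed $\E\tr\Sigma^2$ is at most $\E|x-\E x|^4$ and at most $d(d+2)/s^2$, so it is at most their geometric mean.

\item $x=\eta+\delta$, where $\eta$ has any law on $[0,1]$, $\delta$ is an independent Gaussian with $\sigma_\delta=0.3$, $\sigma\ge0.2$ and $c\le2$. These values include the noise levels and convergences used by Schultz et al.\ (1998), with the rectification in CA3 and the Hebbian trace omitted. Writing $y=0.09s$ and conditioning on $\eta$,
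\[
\Sigma\le\frac{0.09}{1+y}+\frac1{4(1+y)^2}\le\frac1s+0.02 .
\]
The last step is equivalent to $2y^3+4y^2-14y+9\ge0$, and the minimum of this cubic for $y\ge0$ is $1$. Since $s\,m_A(s)\le1$, the left side of (\ref{eq:suff}) is at most $0.02\le\sigma^2/c$.
\end{enumerate}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small

\item Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models, \emph{Proc. Natl. Acad. Sci. USA} \textbf{116}: 5451--5460.

\item Barbier, J. and Macris, N. (2019). The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference, \emph{Probab. Theory Relat. Fields} \textbf{174}: 1133--1185.

\item Barbier, J., Macris, N., Dia, M. and Krzakala, F. (2020). Mutual information and optimality of approximate message-passing in random linear estimation, \emph{IEEE Trans. Inf. Theory} \textbf{66}: 4270--4303.

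\item Basak, A. and Mukherjee, S. (2017). Universality of the mean-field for the Potts model, \emph{Probab. Theory Relat. Fields} \textbf{168}: 557--600.

\item Bernard, C. and Wheal, H. V. (1994). Model of local connectivity patterns in CA3 and CA1 areas of the hippocampus, \emph{Hippocampus} \textbf{4}: 497--529.

\item Chatterjee, S. and Dembo, A. (2016). Nonlinear large deviations, \emph{Adv. Math.} \textbf{299}: 396--450.

\item Chen, H.-B. and Xia, J. (2021). Free energy of multi-layer generalized linear models, arXiv:2108.12615.

\item F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes, in \emph{Stochastic Differential Systems: Filtering and Control}, Springer, Berlin, pp.~156--163.

\item Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels, \emph{IEEE Trans. Inf. Theory} \textbf{51}: 1261--1282.

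\item Ishizuka, N., Weber, J. and Amaral, D. G. (1990). Organization of intrahippocampal projections originating from CA3 pyramidal cells in the rat, \emph{J. Comp. Neurol.} \textbf{295}: 580--623.

\item Litwin-Kumar, A., Harris, K. D., Axel, R., Sompolinsky, H. and Abbott, L. F. (2017). Optimal degrees of synaptic connectivity, \emph{Neuron} \textbf{93}: 1153--1164.

\item Payar\'o, M. and Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels, \emph{IEEE Trans. Inf. Theory} \textbf{55}: 3613--3628.

\item Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels, \emph{IEEE Trans. Inf. Theory} \textbf{62}: 3992--4002.

\item Reeves, G. and Gastpar, M. (2012). The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing, \emph{IEEE Trans. Inf. Theory} \textbf{58}: 3065--3092.

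\item Reeves, G. and Pfister, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact, \emph{IEEE Trans. Inf. Theory} \textbf{65}: 2252--2283.

\item Reeves, G., Xu, J. and Zadik, I. (2019). All-or-nothing phenomena: from single-letter to high dimensions, \emph{Proc. IEEE CAMSAP}.

\item Schultz, S., Panzeri, S., Rolls, E. and Treves, A. (1998). Quantitative analysis of a Schaffer collateral model, in R. Baddeley, P. Hancock and P. F\"oldi\'ak (eds), \emph{Information Theory and the Brain}, Cambridge University Press; arXiv:cond-mat/9704227.

\item Toscani, G. (2015). A concavity property for the reciprocal of Fisher information and its consequences on Costa's EPI, \emph{Physica A} \textbf{432}: 35--42.

\item Treves, A. (1995). Quantitative estimate of the information relayed by the Schaffer collaterals, \emph{J. Comput. Neurosci.} \textbf{2}: 259--272.

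\end{list}

\end{document}
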